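\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\sT}{\mathsf T}
\newcommand{\sV}{\mathsf V}
\newcommand{\cI}{\mathcal I}

\title{Optimal Inference for Noisy Matrix Completion\\ at Extensive Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal confidence intervals for the missing entries of a noisy matrix are known when the rank is negligible compared with the number of observations per row and every nonzero singular value dominates the noise. This paper determines what is possible when neither condition holds. The unknown $n\times n$ matrix has uniformly random singular vectors and an arbitrary compactly supported limiting spectrum. A constant fraction of its entries is observed, in Gaussian noise or through any log-concave likelihood of bounded curvature, one-bit models included.

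We prove that the posterior law of a missing entry is asymptotically Gaussian. Its variance is the unique solution of an equation that matches a classical Fisher information with a free one. This yields the exact length of the shortest valid intervals and the exact minimum mean squared error. Both are attained, to any fixed accuracy, by a bounded number of de-biasing and spectral steps that use neither the rank nor the spectrum. There is thus no statistical--computational gap in this model, for any spectrum, sampling rate or noise level.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation: what if the degrees of freedom are not negligible?}

Chen, Fan, Ma and Yan \cite{CFMY} showed how to attach error bars to a completed matrix. Suppose that each entry of an $n\times n$ matrix of rank $r$ is observed with probability $p$, in noise of variance $\sigma^2$. Their de-biased estimator has nearly Gaussian entries, of average variance $2r\sigma^2/(np)$. Its squared Frobenius error is $(2+o(1))nr\sigma^2/p$. Both constants match oracle Cram\'er--Rao bounds.

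Their theory needs $np\gg r^3$, exact low rank and a high signal-to-noise ratio, and they list all three restrictions as open problems. Better analysis can improve the exponent of $r$, but at some point the answer itself has to change. If the number of parameters is a fixed fraction of the sample size, an oracle that reveals all other rows and columns gives away too much. If the spectrum decays gradually into the noise, there is no subspace to estimate consistently. The error on an entry then does not vanish, and no expansion around the truth is available.

In this regime, is the uncertainty about a missing entry still Gaussian? How large is it? Can a tractable procedure attain it? The last two questions were posed in statistical physics a decade ago \cite{KKMSZ}, but the formulas proposed there turned out to be approximations \cite{MKMZ}. To our knowledge the exact answer was not known even for a product of two Gaussian factors.

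\subsection{An overview of the results}

We answer the three questions in the random orthogonal model of Cand\`es and Recht \cite{CR}.
\begin{enumerate}
\item We give an iteration whose errors on the missing entries are asymptotically Gaussian, with a variance that it estimates consistently. It needs no sample splitting, rank, spectral gap or lower bound on the singular values.
\item We show that the iteration computes the posterior. Its intervals are asymptotically the shortest among those of \emph{all} procedures, including procedures that know the singular values and have unlimited computing time.
\item We find the limits of the minimum mean squared error and of the mutual information.
\item All of this holds for a class of likelihoods that contains the logit, probit and ordinal models.
\end{enumerate}
For Gaussian noise the optimal variance of a missing entry takes a form familiar from linear regression:
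\[
\sigma^2\,\frac{\text{degrees of freedom}}{\text{sample size}-\text{degrees of freedom}} .
\]
Here the degrees of freedom are an explicit functional of the spectrum, the sampling rate and the noise level.

\section{Models and notation}

\paragraph{Ground truth.}
For an $n\times n$ matrix $A$ with singular values $s_1,\dots,s_n$, put
$\hat\mu_A=\frac1{2n}\sum_k(\delta_{s_k/\sqrt n}+\delta_{-s_k/\sqrt n})$.
The unknown matrix is $M=U\Sigma V^\top$, where $U,V$ are independent Haar orthogonal matrices and $\Sigma$ is deterministic and diagonal. We assume that, for some constant $R$,
\begin{equation}\label{eq:model}
\|M\|\le R\sqrt n,\qquad \hat\mu_M\to\mu\ \text{ weakly},\qquad \int x^2\,d\mu=1 .
\end{equation}
The last condition fixes the unit of measurement. The law $\mu$ is otherwise arbitrary and unknown. It may have an atom at zero (exact low rank), mass near zero (weak components), or no atom at all (full rank). Conditioning on the singular values shows that the results also cover a normalized product of two Gaussian $n\times r$ factors with $r/n$ tending to a positive limit.

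\paragraph{Observation models.}
For each entry $e=(i,j)$ we observe $Y_e=\varphi(M_e,\xi_e)$, where the $\xi_e$ are independent standard Gaussian vectors of fixed dimension, independent of $M$. The map $\varphi$, called the channel, is known and does not depend on $n$. We call it \emph{admissible} if the following hold.
\begin{itemize}
\item It takes values in a Polish space and is continuous almost everywhere, and the law of $\varphi(x,\xi)$ is not constant in $x$.
\item That law has a positive, jointly continuous density $\ell(y\mid x)$ with respect to a fixed measure. The density is $C^2$ in $x$, and for some constant $L$,
\begin{equation}\label{eq:curv}
-L\le\partial_x^2\log\ell(y\mid x)\le0 .
\end{equation}
\end{itemize}
Examples are additive Gaussian or logistic noise, the logit and probit one-bit models, and ratings obtained by rounding $x+\sigma\xi$ to a finite scale.

Missing entries are part of the channel. An extra coordinate of $\xi$ replaces the output by an isolated symbol $*$ with probability $1-p$, where $p\in(0,1]$ is fixed. This preserves admissibility. We write $\Omega=\{e:Y_e\ne *\}$. Statements about missing entries assume $p<1$. Condition \eqref{eq:model} and admissibility are assumed throughout.

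\paragraph{Notation.}
Put $\langle A,B\rangle=n^{-2}\operatorname{tr}(A^\top B)$ and $|A|=n^{-1}\|A\|_{\rm F}$. For an odd function $g$, the matrix $g[A]$ is obtained from $A$ by replacing each singular value $s$ with $\sqrt n\,g(s/\sqrt n)$. For $g\in C^1$ and a probability measure $\nu$, let
\[
\df(g;\nu)=\iint\frac{g(x)-g(y)}{x-y}\,d\nu(x)\,d\nu(y),
\]
with the integrand equal to $g'(x)$ on the diagonal. To leading order, $n^2\df(g;\hat\mu_A)$ is the divergence of $A\mapsto g[A]$, that is, its degrees of freedom. Unless stated otherwise, limits are taken as $n\to\infty$, and random quantities converge in probability. The quadratic Wasserstein distance is denoted by $\mathcal W_2$.

\section{Inferential procedures and main results}

\subsection{Background: two Fisher informations}

\paragraph{The channel.}
The \emph{scalar model at level} $v\in(0,1]$ is
\[
z\sim\Nor(0,1-v),\qquad x=z+\sqrt v\,\eta,\qquad y=\varphi(x,\xi),
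\]
where $\eta\sim\Nor(0,1)$ and $z,\eta,\xi$ are independent. It describes an entry $x$ that has been predicted by $z$ with error variance $v$. Define
\[
s_v(y,z)=\partial_z\log\E_\eta\,\ell(y\mid z+\sqrt v\,\eta),\qquad J(v)=\E\,s_v(y,z)^2,\qquad i(v)=I(x;y\mid z).
\]
Differentiating the Gaussian density gives $\E[x\mid y,z]=z+vs_v$ and $\Var(x\mid y,z)=v+v^2\partial_zs_v$. Hence
\begin{equation}\label{eq:tweedie}
\mse(v):=\E\Var(x\mid y,z)=v-v^2J(v),\qquad J(v)=-\E\,\partial_zs_v .
\end{equation}

\paragraph{The spectrum.}
Let $\mu_\tau$ be the free convolution of $\mu$ with the semicircle law of variance $\tau>0$. It is the limit of $\hat\mu_{M+\sqrt\tau G}$ when $G$ has independent $\Nor(0,1)$ entries, and it has a density $\rho_\tau$. Its free Fisher information is
\[
\Phi(\tau)=\frac{4\pi^2}3\int\rho_\tau(x)^3\,dx .
\]
We also write $a(\tau)=1-\tau\Phi(\tau)$. This is the number of degrees of freedom, per entry, of the best spectral denoiser of $M+\sqrt\tau G$.

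\begin{prop}\label{prop:unique}
Exactly one pair $(v_\star,\tau_\star)\in(0,1]\times(0,\infty)$ satisfies
\begin{equation}\label{eq:fp}
J(v_\star)=\Phi(\tau_\star)=\frac1{v_\star+\tau_\star}.
\end{equation}
\end{prop}

\subsection{Constructing the estimator}

Fix an integer $K\ge1$, and let $\mathcal F_K$ be the span of the functions $x$, $\tanh x$, $\tanh^3x,\dots,\tanh^{2K-1}x$. Start from $Z^0=0$ and $\hat v_0=1$. For $t=0,\dots,K-1$, perform two steps.

\paragraph{De-biasing.} With $s_{\hat v_t}$ applied entrywise, set
\[
\hat J=-\frac1{n^2}\sum_e\partial_zs_{\hat v_t}(Y_e,Z^t_e),\qquad W=Z^t+s_{\hat v_t}(Y,Z^t)/\hat J .
\]

\paragraph{Spectral correction.} Let $\hat\psi$ minimize $\int\psi^2d\hat\mu_W-2\,\df(\psi;\hat\mu_W)$ over $\psi\in\mathcal F_K$, and set
\[
\hat\Phi=\int\hat\psi^2d\hat\mu_W,\qquad Z^{t+1}=W-\hat\psi[W]/\hat\Phi,\qquad \hat v_{t+1}=\hat v_t+1/\hat\Phi-1/\hat J .
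\]

The output is $Z=Z^K$, $\hat v=\hat v_K$ and $\widehat M=Z+\hat v\,s_{\hat v}(Y,Z)$. On missing entries $\widehat M_e=Z_e$. If a step is undefined the output is arbitrary; this event has vanishing probability. The main cost is $K$ singular value decompositions.

For Gaussian noise, the first step reads $W=Z^t+\hat p^{-1}\mathcal P_\Omega(Y-Z^t)$, where $\hat p$ is the observed fraction and $\mathcal P_\Omega$ sets missing entries to zero. This is the de-biasing map of \cite{CFMY}. The second step replaces their rank-$r$ projection by a fitted spectral map with \emph{zero} degrees of freedom.

\subsection{Main results: the distribution of the errors}

\begin{theorem}[Gaussian errors]\label{thm:dist}
For every $K$ there is a number $v^{(K)}\in[v_\star,1]$ such that $\hat v\to v^{(K)}$ and the empirical law of $\{(Z_e,\,M_e-Z_e):e\notin\Omega\}$ converges weakly, in probability, to
\[
\Nor(0,1-v^{(K)})\otimes\Nor(0,v^{(K)}).
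\]
The same limit holds in distribution for any fixed entry $e$, given $e\notin\Omega$. Moreover, $v^{(K)}\to v_\star$ as $K\to\infty$.
\end{theorem}

The following is immediate. Let $q_\alpha$ be the $1-\alpha/2$ quantile of $\Nor(0,1)$.

\begin{corollary}[Intervals for the missing entries]\label{cor:ci}
For every $K$ and $\alpha\in(0,1)$, the interval $[Z_e\pm q_\alpha\sqrt{\hat v}\,]$ covers a given missing entry with probability tending to $1-\alpha$. The fraction of all missing entries that are covered also tends to $1-\alpha$.
\end{corollary}

These probabilities include the draw of $(U,V)$. By Markov's inequality, the second assertion also holds conditionally on $M$, for all $(U,V)$ outside a set of vanishing Haar measure. If $v^{(K)}<1$, one can also de-shrink: the error of $Z_e/(1-\hat v)$ is asymptotically $\Nor(0,v^{(K)}/(1-v^{(K)}))$ and independent of $M_e$. The resulting wider intervals cover large and small entries equally often.

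\subsection{Lower bounds: the posterior and the shortest intervals}

\begin{theorem}[The posterior of a missing entry]\label{thm:post}
Fix an entry $e$, condition on $e\notin\Omega$, and let $m_e=\E[M_e\mid Y]$.
\begin{enumerate}
\item The Kolmogorov distance between the law of $M_e$ given $Y$ and $\Nor(m_e,v_\star)$ tends to zero.
\item For every $\varepsilon>0$, $\lim_{K\to\infty}\limsup_n\PP(|Z_e-m_e|>\varepsilon)=0$.
\item Let $C$ be any interval computed from $Y$ and $\Sigma$ with $\liminf_n\PP(M_e\in C)\ge1-\alpha$. Then
\[
\liminf_n\ \E\,\mathrm{length}(C)\ge2q_\alpha\sqrt{v_\star}.
\]
\end{enumerate}
\end{theorem}

So the intervals of Corollary~\ref{cor:ci} have optimal length as $K\to\infty$. The lower bound does not assume unbiasedness.

\subsection{Back to estimation: the exact risk}

Put $\mmse_n=\E\,|M-\E[M\mid Y]|^2$, $I_n=n^{-2}I(M;Y)$ and $I_{\rm G}(\tau)=\frac12\int_\tau^\infty a(s)\,ds/s$.

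\begin{theorem}[Optimal risk and mutual information]\label{thm:risk}
For every admissible channel,
\[
\lim_n\mmse_n=\mse(v_\star)=\frac{v_\star\tau_\star}{v_\star+\tau_\star},\qquad
\lim_nI_n=I_{\rm G}(\tau_\star)+i(v_\star)-\frac12\log\Big(1+\frac{v_\star}{\tau_\star}\Big).
\]
Furthermore $|\widehat M-M|^2\to\mse(v^{(K)})$, which tends to the optimal risk as $K\to\infty$.
\end{theorem}

For Gaussian noise $J(v)=p/(\sigma^2+v)$, and \eqref{eq:fp} can be rearranged as follows.

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Suppose that the observed entries are $M_e+\Nor(0,\sigma^2)$. Then $\tau_\star$ is the unique root of $\tau\,(p-a(\tau))=\sigma^2(1-a(\tau))$. With $d=a(\tau_\star)$,
\[
v_\star=\sigma^2\frac{d}{p-d},\qquad\lim_n\mmse_n=\sigma^2\frac{d\,(1-d)}{p-d}.
\]
\end{corollary}

To compare with \cite{CFMY}, let $r/n\to\varrho$, and suppose that the only atom of $\mu$ is at zero and has mass $1-\varrho$. The limit $a(0+)$ is the free entropy dimension $1-\sum_x\mu(\{x\})^2$ \cite{Voi}, which here equals $2\varrho-\varrho^2$. If $p$ exceeds this number, then $d\to2\varrho-\varrho^2$ as $\sigma\to0$. When moreover $\varrho\ll p$, the two formulas reduce to the variance $2r\sigma^2/(np)$ and the squared Frobenius error $2nr\sigma^2/p$ of \cite{CFMY}. Otherwise the correction matters. Take $\varrho$ and $\sigma$ small, with twice as many observations as parameters. A nominal $95\%$ interval based on $2r\sigma^2/(np)$ then has coverage at most about $83\%$, wherever it is centered.

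\subsection{Some intuition}

The iteration alternates between two kinds of noise. The matrix $W-M$ is far from Gaussian entrywise, since it carries the mask. To a \emph{spectral} function, however, it looks like an independent Gaussian matrix of some variance $\tau$. The matrix $Z$ depends on all the data. To an \emph{entrywise} function, however, $(M_e,Z_e)$ looks like a Gaussian pair independent of $\xi_e$. The first step enforces $v+\tau=1/J(v)$, and the second enforces $v+\tau=1/\Phi(\tau)$.

At a fixed point, $vJ(v)=a(\tau)$. The left side counts the degrees of freedom that the data supply, and the right side counts those that the denoiser uses. As the errors grow, the supply increases, by log-concavity. The demand decreases, for every spectrum. So there is only one fixed point, and the iteration cannot stall. The second monotonicity is a feature of free convolution. Its classical analogue fails for sparse or discrete signals, where message passing does stall.

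For optimality, reveal the data gradually, and then add a Gaussian observation of $M$ of growing precision. At each moment the error of the algorithm bounds the rate at which information accrues. These upper bounds integrate to the information that is known to be present at the end. None of them can therefore be loose.

\section{Prior art}

\paragraph{Inference for matrix completion.}
The results of \cite{CFMY} have counterparts for linear forms \cite{XY}, for approximately low-rank models \cite{CHLZ}, and recently for exponential-family responses \cite{HG}. In all of these the matrix is estimated consistently and the degrees of freedom are a vanishing fraction of the sample size. Recent work on optimal sample sizes \cite{Har,Yan} concerns the order of the number of entries needed for noiseless recovery. For the Lasso, the need to adjust de-biasing for degrees of freedom is well understood \cite{BZ}.

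\paragraph{Extensive rank.}
Donoho, Gavish and Montanari \cite{DGM} linked matrix recovery at proportional rank to matrix denoising. The optimal spectral denoiser $x-\tau\psi_\tau(x)$ used in Appendix~\ref{app:den} is that of \cite{BABP,TEKMZ}. It was combined with message passing for matrix sensing in \cite{MTMKZ}. The closest rigorous result is \cite{XMZK}, which determines the Bayes risk of extensive-rank matrix sensing for Gaussian designs and for designs satisfying a uniform central limit theorem. Entry sampling satisfies no such theorem, because one entry of a delocalized matrix can have any distribution.

\paragraph{Techniques.}
Alternating divergence-free steps is the principle of orthogonal and vector approximate message passing \cite{MP,RSF}. It was applied to low-rank recovery in \cite{XYMM}. The standard analyses of these methods use a rotationally invariant sensing operator, which a mask is not. The fit of $\hat\psi$ is score matching \cite{Hyv}. Our diagrams adapt the basis of Jones and Pesenti \cite{JP} from vector iterates to matrix iterates, and are related to traffic distributions \cite{Male}. That one entrywise nonlinearity acts spectrally as a linear term plus independent noise is known from \cite{PW} and later work. Proving optimality by integrating the error of an algorithm is the area argument of \cite{MMU,DM}. What we add is the calculus that tracks repeated entrywise and spectral operations on the same data, and the monotonicity that closes the area argument for every spectrum. The latter is derived from Biane's description of $\mu_\tau$ \cite{Bia}.

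\section{Architecture of the proof}

This section proves the main results from five lemmas. The lemmas are proved in the appendices.

\subsection{Two monotonicity properties (proof of Proposition~\ref{prop:unique})}

Define
\[
\sT(v)=1/J(v)-v,\qquad \sV(\tau)=1/\Phi(\tau)-\tau,\qquad b(v)=vJ(v).
\]

\begin{lemma}[The spectrum]\label{lem:free}
The function $a$ is continuous and strictly decreasing, and $0<a(\tau)\le1/(1+\tau)$. The function $\sV$ is continuous and nondecreasing, with values in $(0,1]$.
\end{lemma}

\begin{lemma}[The channel]\label{lem:chan}
On $(0,1]$, the function $J$ is continuous and positive, $i'=J/2$, and $i(v)\le Lv/2$. The functions $b$ and $\sT$ are nondecreasing, and $\sT\ge1/L$.
\end{lemma}

Equation \eqref{eq:fp} says that $\tau=\sT(v)$ and $v=\sV(\tau)$. The continuous map $\sV\circ\sT$ sends $(0,1]$ into $[\sV(1/L),1]$, so it has a fixed point. Every solution satisfies $b(v)=v/(v+\tau)=a(\tau)$. Suppose that there were two solutions, with $v_1<v_2$. Then $\tau_1<\tau_2$, because $\sV$ is nondecreasing. This gives $b(v_1)=a(\tau_1)>a(\tau_2)=b(v_2)$, contradicting Lemma~\ref{lem:chan}. \qed

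Since $\sV(\sT(1))\le1$, uniqueness and continuity also give
\begin{equation}\label{eq:down}
\sV(\sT(v))<v\qquad\text{for }v_\star<v\le1 .
\end{equation}

\subsection{Tracking the iteration (proof of Theorem~\ref{thm:dist})}

Appendix~\ref{app:diag} defines two classes of sequences of random matrices, those of \emph{Gaussian type} and those of \emph{noise type}. Each class is a linear space and is stable under perturbations $\Delta$ with $|\Delta|\to0$. The next two lemmas move between them.

\begin{lemma}[Entrywise maps]\label{lem:entry}
Let $A,B$ be of Gaussian type, and let their Gram matrix converge to a constant matrix $\Gamma$. Then the empirical law of $(A_e,B_e,\xi_e)$ converges in $\mathcal W_2$ to the law $\Nor(0,\Gamma)\otimes\Nor(0,I)$ of a vector $(x,z,\xi)$.

Let $h$ be continuous almost everywhere under this law, with $\E h=\E hx=\E hz=0$. Assume that the numbers $h(A_e,B_e,\xi_e)^2$ are asymptotically uniformly integrable under the empirical law. Then $h(A,B,\xi)$ is of noise type, and $|h(A,B,\xi)|^2\to\E h^2$.
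\end{lemma}

\begin{lemma}[Spectral maps]\label{lem:spec}
The matrix $M$ is of Gaussian type. Let $N$ be of noise type with $|N|^2\to\tau>0$, and put $W=M+N$. Then $\hat\mu_W\to\mu_\tau$ in $\mathcal W_2$. For every odd $g\in C^1$ with bounded derivative,
\[
\langle N,g[W]\rangle\to\tau\,\df(g;\mu_\tau),\qquad\text{and}\qquad g[W]-\df(g;\mu_\tau)\,N\ \text{ is of Gaussian type.}
\]
\end{lemma}

By fact (P2) of Appendix~\ref{app:prelim}, there is an odd function $\psi_\tau$ with $\df(g;\mu_\tau)=\int g\psi_\tau\,d\mu_\tau$ and $\int\psi_\tau^2\,d\mu_\tau=\Phi(\tau)$. Let $\psi_{\tau,K}$ be its projection on $\mathcal F_K$ in $L^2(\mu_\tau)$. Let $\Phi_K(\tau)$ be the squared norm of this projection, and put $\sV_K(\tau)=1/\Phi_K(\tau)-\tau$. Since $\mathcal F_K$ contains the identity,
\begin{equation}\label{eq:proj}
\int x\,\psi_{\tau,K}\,d\mu_\tau=1,\qquad\df(\psi_{\tau,K};\mu_\tau)=\Phi_K(\tau).
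\end{equation}
The law $\mu_\tau$ has variance $1+\tau$, so Cauchy--Schwarz gives $\sV\le\sV_K\le1$. Set $v_0=1$, $v_{t+1}=\sV_K(\sT(v_t))$ and $v^{(K)}=v_K$.

\begin{prop}[State evolution]\label{prop:se}
For every admissible channel and every $t\le K$, we have $\hat v_t\to v_t$. The empirical law of $(M_e,Z^t_e,\xi_e)$ converges in $\mathcal W_2$ to the law of $(x,z,\xi)$ in the scalar model at level $v_t$.
\end{prop}

\begin{proof}
We prove by induction that $\hat v_t\to v_t$, that $Z^t$ is of Gaussian type, and that $|Z^t|^2$ and $\langle M,Z^t\rangle$ both tend to $1-v_t$. Lemma~\ref{lem:entry} then gives the empirical law. The case $t=0$ is clear.

Assume the claim for $t$, and write $v=v_t$, $\tau=\sT(v)$ and
\[
h(x,z,\xi)=z-x+s_v(\varphi(x,\xi),z)/J(v).
\]
In the scalar model, $\E[s_v\mid z]=0$ and $\E[(x-z)s_v]=vJ(v)$. So $h$ is orthogonal to $1$, $z$ and $x$, and $\E h^2=\tau$. The functions $s_v$ and $\partial_zs_v$ are continuous in $(v,y,z)$, and \eqref{eq:var} and \eqref{eq:env} supply uniform integrability. Therefore $\hat J\to J(v)$ and $|W-M-h(M,Z^t,\xi)|\to0$. By Lemma~\ref{lem:entry}, $N=W-M$ is of noise type and $|N|^2\to\tau$.

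By Lemma~\ref{lem:spec}, $\hat\mu_W\to\mu_\tau$ in $\mathcal W_2$. The functions spanning $\mathcal F_K$ are analytic and linearly independent, so their Gram matrix under $\mu_\tau$ is invertible. Hence the coefficients of $\hat\psi$ converge to those of $\psi_{\tau,K}$, and $\hat\Phi\to\Phi_K(\tau)$. It follows that $\hat v_{t+1}\to v_{t+1}$ and $|Z^{t+1}-g[W]|\to0$, where $g(x)=x-\psi_{\tau,K}(x)/\Phi_K(\tau)$. By \eqref{eq:proj},
\[
\df(g;\mu_\tau)=0,\qquad\int g^2\,d\mu_\tau=\int xg\,d\mu_\tau=1+\tau-1/\Phi_K(\tau)=1-v_{t+1}.
\]
Lemma~\ref{lem:spec} shows that $Z^{t+1}$ is of Gaussian type and that $\langle N,Z^{t+1}\rangle\to0$. Thus $\langle M,Z^{t+1}\rangle$ has the same limit as $\langle W,g[W]\rangle$, namely $1-v_{t+1}$. This is also the limit of $|Z^{t+1}|^2$.
\end{proof}

The event $e\notin\Omega$ is a half-space condition on $\xi_e$, so the empirical statement of Theorem~\ref{thm:dist} follows. The model and the algorithm are equivariant under permutations of rows and of columns, which gives the statement for a fixed entry. Proposition~\ref{prop:se} and \eqref{eq:env} also give $|\widehat M-M|^2\to\mse(v^{(K)})$.

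It remains to let $K\to\infty$. Since $\sV_K\ge\sV$ and $\sV\circ\sT$ is nondecreasing, $v_t\ge v_\star$ for all $t$. Odd polynomials in $\tanh$ are dense among the odd functions in $L^2(\mu_\tau)$, so $\sV_K\downarrow\sV$. Each $\sV_K$ is continuous, and by Dini's theorem the convergence is uniform on $[1/L,\sT(1)]$. Fix $\varepsilon>0$ with $v_\star+\varepsilon\le1$; if $v_\star=1$ there is nothing to prove. By \eqref{eq:down}, there is a $\delta>0$ with $\sV(\sT(v))\le v-2\delta$ on $[v_\star+\varepsilon,1]$. For large $K$ this gives $v_{t+1}\le\max(v_t,v_\star+\varepsilon)-\delta$. Hence $v^{(K)}\le v_\star+\varepsilon$ once also $K\ge1/\delta$. \qed

\subsection{Accounting for the information (proof of Theorem~\ref{thm:risk})}

We now vary the channel, and denote it by $P$. Projecting $\widehat M$ on the Frobenius ball of deterministic radius $\|M\|_{\rm F}$ makes its loss bounded and does not increase it. So the previous subsection shows that, for every admissible $P$,
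\begin{equation}\label{eq:upper}
\limsup_n\mmse_n(P)\le\mse_P(v_\star(P)).
\end{equation}
The only lower bound that we need as an input concerns complete Gaussian observations.

\begin{lemma}[Denoising]\label{lem:den}
For $W=M+\sqrt\tau G$ with $G$ an independent standard Gaussian matrix,
$\liminf_n\E\,|M-\E[M\mid W]|^2\ge\tau a(\tau)$. Consequently $\liminf_nn^{-2}I(M;W)\ge I_{\rm G}(\tau)$.
\end{lemma}

\paragraph{Step 1: a variational formula.} Put
\[
\Psi_P(\tau,v)=I_{\rm G}(\tau)+i_P(v)-\tfrac12\log(1+v/\tau),\qquad\cI(P)=\inf_{\tau>0}\Psi_P(\tau,\sV(\tau)).
\]
The function $\Psi_P$ is $C^1$, with $2\partial_\tau\Psi_P=\Phi(\tau)-(v+\tau)^{-1}$ and $2\partial_v\Psi_P=J_P(v)-(v+\tau)^{-1}$. The first derivative vanishes on the curve $v=\sV(\tau)$. Since $\sV$ is continuous and monotone, in the Stieltjes sense
\[
d\Psi_P(\tau,\sV(\tau))=\frac{b_P(\sV(\tau))-a(\tau)}{2\sV(\tau)}\,d\sV(\tau).
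\]
The numerator is increasing and vanishes at $\tau_\star$. Hence $\cI(P)=\Psi_P(\tau_\star,v_\star)$, the limit claimed for $I_n$. For the channel that reveals nothing we have $i_P=b_P=0$, so the infimum is approached as $\tau\to\infty$ and equals $0$.

Evaluating both infima at the minimizer for an admissible channel $P'$ gives
\begin{equation}\label{eq:envelope}
\cI(P')-\cI(P)\ge i_{P'}(v_\star(P'))-i_P(v_\star(P')).
\end{equation}
Let $P_t$ be a family of channels for which $\partial_ti_{P_t}(v)$ exists and is bounded. Then $\cI(P_t)$ is Lipschitz in $t$. At an interior point of differentiability where $P_t$ is admissible, \eqref{eq:envelope} applied from both sides yields
\begin{equation}\label{eq:deriv}
\frac d{dt}\cI(P_t)=\partial_ti_{P_t}(v)\Big|_{v=v_\star(P_t)} .
\end{equation}

\paragraph{Step 2: revealing the observations.}
Let $P^\theta$ keep each output of $P$ with probability $\theta$ and erase it otherwise. Then $i_{P^\theta}=\theta\,i_P$. Denote the data by $Y^\theta$, and the data outside $e$ by $Y^\theta_{-e}$. The mutual information is affine in the retention probability of each entry separately. By symmetry, therefore,
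\[
\frac d{d\theta}I_n(P^\theta)=I(M_e;Y_e\mid Y^\theta_{-e})\le\frac L2\,\E M_e^2,
\]
where the inequality uses \eqref{eq:kl}.

Fix $\theta\in(0,1)$. Run the algorithm for $P^\theta$ with entry $e$ erased. Its output $Z_e$ is then a function of $Y^\theta_{-e}$. By Proposition~\ref{prop:se}, $(M_e,Z_e)$ converges in law to $(x,z)$ at level $v=v^{(K)}(P^\theta)$. Since $\E M_e^2\to1$, the variables $M_e^2$ are uniformly integrable.

Let $k_v(x,z)$ be the Kullback--Leibler divergence of $\ell(\cdot\mid x)$ from $\E_\eta\ell(\cdot\mid z+\sqrt v\eta)$. Its mean in the scalar model is $i_P(v)$. It is continuous and of at most quadratic growth (Appendix~\ref{app:prelim}). Let $\bar Z_e$ be $Z_e$ clipped to $[-B,B]$. The variational bound on mutual information gives
\[
I(M_e;Y_e\mid Y^\theta_{-e})\le\E\,k_v(M_e,\bar Z_e).
\]
Let $n$, then $B$, then $K$ tend to infinity. The right side tends to $i_P(v_\star(P^\theta))$. Integrating over $\theta$, with the reverse Fatou lemma and \eqref{eq:deriv}, gives
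\[
\limsup_nI_n(P)\le\cI(P).
\]

\paragraph{Step 3: adding a Gaussian observation.}
Let $P_\gamma$ output the observation of $P$ together with $\sqrt\gamma\,x+\Nor(0,1)$. This channel is admissible. Combining the two Gaussian observations in the scalar model gives
\[
i_{P_\gamma}(v)=\tfrac12\log(1+\gamma v)+i_P\Big(\frac v{1+\gamma v}\Big),\qquad\mse_{P_\gamma}(v)=\mse_P\Big(\frac v{1+\gamma v}\Big).
\]
By (P4), $\partial_\gamma i_{P_\gamma}=\frac12\mse_{P_\gamma}$ and $\frac d{d\gamma}I_n(P_\gamma)=\frac12\mmse_n(P_\gamma)$. So \eqref{eq:upper}, \eqref{eq:deriv} and the reverse Fatou lemma give
\[
\limsup_n\,[I_n(P_\gamma)-I_n(P)]\le\cI(P_\gamma)-\cI(P).
\]
Lemma~\ref{lem:den} gives $\liminf_nI_n(P_\gamma)\ge I_{\rm G}(1/\gamma)$. Choosing $\tau=1/\gamma$ in the infimum and using $i_P(v)\le Lv/2$ gives $\cI(P_\gamma)\le I_{\rm G}(1/\gamma)+L/(2\gamma)$. These three inequalities imply $\liminf_nI_n(P)\ge\cI(P)-L/(2\gamma)$. Letting $\gamma\to\infty$ and recalling Step 2, we conclude that
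\begin{equation}\label{eq:MI}
I_n(P)\to\cI(P)\qquad\text{for every admissible }P .
\end{equation}

\paragraph{Step 4: the risk.}
Extra data cannot increase the minimum mean squared error. Using this in the matrix model and in the scalar model, together with \eqref{eq:MI} and \eqref{eq:envelope},
\[
\frac\gamma2\liminf_n\mmse_n(P)\ge\cI(P_\gamma)-\cI(P)\ge\frac\gamma2\,\mse_{P_\gamma}(v_\star(P_\gamma)).
\]
For $\gamma\le1$, the point $v_\star(P_\gamma)$ lies in $[\sV(1/(L+1)),1]$. As $\gamma\to0$, each of its limit points solves \eqref{eq:fp} for $P$. So $v_\star(P_\gamma)\to v_\star(P)$ by uniqueness. Dividing by $\gamma/2$ and letting $\gamma\to0$ shows that \eqref{eq:upper} is attained. \qed

\subsection{From information to the posterior (proof of Theorem~\ref{thm:post})}

For $0<t<1-p$, let $Q_t$ be the channel that acts as $P$, except that each missing entry is replaced by $x+\Nor(0,1)$ with probability $t/(1-p)$. The replaced entries are marked as such. This channel is admissible, and $i_{Q_t}(v)=i_P(v)+\frac t2\log(1+v)$.

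The added observations are conditionally independent given $M$, so the information they carry is subadditive. With an independent $\eta\sim\Nor(0,1)$,
\[
I_n(Q_t)-I_n(P)\le t\,I(M_e;M_e+\eta\mid Y_{-e}).
\]
By \eqref{eq:MI} and \eqref{eq:envelope}, the limit of the left side is at least $\frac t2\log(1+v_\star(Q_t))$. As in Step 4, $v_\star(Q_t)\to v_\star$ when $t\to0$. Hence
\begin{equation}\label{eq:probe}
\liminf_nI(M_e;M_e+\eta\mid Y_{-e})\ge\tfrac12\log(1+v_\star).
\end{equation}

On the event $e\notin\Omega$, the posterior given $Y$ is the posterior given $Y_{-e}$. Put $w_n=\E(M_e-m_e)^2$. Comparison with the clipped output $\bar Z_e$ gives $\limsup_nw_n\le v_\star$. Let $\pi$ be the posterior law of $M_e-m_e$. A direct calculation gives
\[
\E\,\mathrm{KL}\big(\pi*\Nor(0,1)\,\big\|\,\Nor(0,1+v_\star)\big)
=\tfrac12\log(1+v_\star)-I(M_e;M_e+\eta\mid Y_{-e})+\frac{w_n-v_\star}{2(1+v_\star)} .
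\]
The left side is nonnegative. By \eqref{eq:probe} it therefore tends to zero, and $w_n\to v_\star$. By Pinsker's inequality, the characteristic function of $\pi*\Nor(0,1)$ converges uniformly to that of $\Nor(0,1+v_\star)$. Dividing by the characteristic function of $\Nor(0,1)$ shows that $\pi\to\Nor(0,v_\star)$ weakly, in probability. The limit has a continuous distribution function, so part 1 follows.

By orthogonality, $\E(\bar Z_e-m_e)^2=\E(M_e-\bar Z_e)^2-w_n$. This tends to $v^{(K)}-v_\star$ as $n\to\infty$ and then $B\to\infty$. Since $Z_e$ is tight, part 2 follows.

Let $c(l)=\PP(|\Nor(0,v_\star)|\le l/2)$, a concave increasing function of $l\ge0$. Part 1 and Jensen's inequality give $\PP(M_e\in C)\le c(\E\,\mathrm{length}(C))+o(1)$. This is part 3. \qed

\section{Discussion}

Within the random orthogonal model, the results above determine the best possible inference at extensive rank, at low signal-to-noise ratio, for approximately low-rank matrices and for one-bit data. They complement the theory of \cite{CFMY} and do not contain it. The following limitations remain.
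\begin{itemize}
\item \emph{Sparse sampling and rates.} We keep $p$ fixed and give no rate of convergence in $n$. The regime $p\to0$ with $r\asymp np$ appears to need diagrams of growing size.
\item \emph{Fixed singular vectors.} Coverage holds on average over $(U,V)$, or on average over the entries of most matrices. We do not claim it for each entry of each incoherent matrix.
\item \emph{Rectangular matrices.} These would need an analogue of Lemma~\ref{lem:free} for rectangular free convolution.
\item \emph{Outliers.} Without log-concavity, $b$ need not be monotone. Equation \eqref{eq:fp} may then have several solutions, and a computational gap may appear.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Results quoted from the literature}

\begin{itemize}
\item[(P1)] \cite{Bia}. The law $\mu_\tau$ has compact support and a continuous density. Its Cauchy transform $G_\tau(z)=\int(z-x)^{-1}d\mu_\tau(x)$ extends continuously to $\{\operatorname{Im}z\ge0\}$, with $\operatorname{Im}G_\tau=-\pi\rho_\tau$ on $\R$. Let $G_0$ be the Cauchy transform of $\mu$. For $\operatorname{Im}z>0$, the point $\omega=z-\tau G_\tau(z)$ is the only solution of $\omega+\tau G_0(\omega)=z$ with $\operatorname{Im}\omega>0$.

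\item[(P2)] \cite{Voi}. The odd function $\psi_\tau(x)=2\,\mathrm{p.v.}\!\int\rho_\tau(y)(x-y)^{-1}dy$ satisfies $\df(g;\mu_\tau)=\int g\psi_\tau\,d\mu_\tau$ for all $g\in C^1$, and $\int\psi_\tau^2\,d\mu_\tau=\Phi(\tau)$. The free Stam inequality gives $1/\Phi(\tau+h)\ge1/\Phi(\tau)+h$ for $h>0$.

\item[(P3)] \cite{VDN,Voi}. Consider the Hilbert space with orthonormal basis $(\mathbf e_w)$ indexed by the words $w$ in the letters $1,2$, including the empty word $\emptyset$. For $c\in\{1,2\}$, let $S_c\mathbf e_w=\mathbf e_{cw}+\mathbf e_{w'}$ if $w=cw'$, and $S_c\mathbf e_w=\mathbf e_{cw}$ otherwise. Then $S_1,S_2$ are bounded and self-adjoint. In the state $\mathbf e_\emptyset$ they are free standard semicircular variables. Let $f$ be real and bounded on $[-2,2]$, and let $\nu$ be the law of $Q=f(S_1)+\sqrt\tau S_2$. For $g\in C^1$, the coefficient of $\mathbf e_2$ in $g(Q)\mathbf e_\emptyset$ is $\sqrt\tau\,\df(g;\nu)$.

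\item[(P4)] \cite{GSV}. Suppose that a random vector $x$ is observed as $\sqrt\gamma\,x+\Nor(0,I)$, along with other data independent of this noise. The $\gamma$-derivative of the mutual information is half the minimum mean squared error. For scalar $x$, the $\gamma$-derivative of that error is $-\E[\Var(x\mid\text{data})^2]$.
\end{itemize}

\subsection{Consequences of admissibility}

Put $\zeta(y,x)=\partial_x\log\ell(y\mid x)$. By \eqref{eq:curv},
\begin{equation}\label{eq:taylor}
t\zeta(y,x)-Lt^2/2\le\log\frac{\ell(y\mid x+t)}{\ell(y\mid x)}\le t\zeta(y,x).
\end{equation}
Exponentiate the left inequality and integrate against $\ell(\cdot\mid x)$. This shows that $\zeta$ is sub-Gaussian, hence centered, and that
\begin{equation}\label{eq:kl}
\E\big[e^{t\zeta(y,x)}\mid x\big]\le e^{Lt^2/2},\qquad\mathrm{KL}\big(\ell(\cdot\mid x)\,\|\,\ell(\cdot\mid x+t)\big)\le Lt^2/2 .
\end{equation}
By convexity of the divergence, $k_v(x,z)\le L((x-z)^2+v)/2$.

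Inequality \eqref{eq:taylor} at $x=0$ shows that $\zeta(\cdot,0)$ is locally bounded. By dominated convergence, $s_v$ and $\partial_zs_v$ are continuous in $(v,y,z)$ for $v>0$. The same inequality bounds the integrand of $k_v$, locally uniformly in $(x,z)$, by $C\ell(y\mid0)e^{C|\zeta(y,0)|}$. So $k_v$ is continuous.

Given $(y,z)$, the variable $u=x-z$ has a density proportional to $e^{-\Lambda(u)}$, with $1/v\le\Lambda''\le1/v+L$ and $\Lambda'(0)=-\zeta(y,z)$. The Cram\'er--Rao and Brascamp--Lieb inequalities give
\begin{equation}\label{eq:var}
(1/v+L)^{-1}\le\Var(x\mid y,z)\le\E[1/\Lambda''\mid y,z]\le v .
\end{equation}
Under this density, $1=\E[u\Lambda'(u)]\ge\E u^2/v-|\Lambda'(0)|\,(\E u^2)^{1/2}$. Hence $(\E u^2)^{1/2}\le\sqrt v+v|\Lambda'(0)|$. For every real $x$, it follows that
\begin{equation}\label{eq:env}
|s_v(y,z)|\le v^{-1/2}+|\zeta(y,x)|+L|x-z| .
\end{equation}
We use this at $(x,y,z)=(M_e,Y_e,Z^t_e)$. The middle term has bounded fourth moment, by \eqref{eq:kl}. The square of the last term is uniformly integrable whenever the empirical law of $(M_e,Z_e^t)$ converges in $\mathcal W_2$.

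\section{Proofs of the monotonicity lemmas}

\subsection{Proof of Lemma~\ref{lem:free}}

Take a point $(\tau,x)$ with $\rho_\tau(x)>0$, and let $\omega=x-\tau G_\tau(x)$. Then $\operatorname{Im}\omega=\pi\tau\rho_\tau(x)>0$ and $\omega+\tau G_0(\omega)=x$. The imaginary part of this equation reads $\tau\int|\omega-y|^{-2}d\mu(y)=1$. Put
\[
\kappa=\tau\int(\omega-y)^{-2}\,d\mu(y).
\]
Then $|\kappa|<1$. Indeed, $(\omega-y)^2$ has a different argument for each real $y$, and $\mu$ is not a point mass, being symmetric with variance one. The implicit function theorem and the uniqueness in (P1) show that $\omega$ is analytic in $(\tau,x)$ near the chosen point, with
\begin{equation}\label{eq:half}
\partial_x\omega=\frac1{1-\kappa},\qquad\operatorname{Re}\partial_x\omega>\frac12,\qquad\partial_\tau\omega=-G_\tau\,\partial_x\omega .
\end{equation}

We first check joint continuity. By Jensen's inequality,
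\[
\operatorname{Re}(1-\kappa)=2\tau(\operatorname{Im}\omega)^2\int|\omega-y|^{-4}d\mu(y)\ge2(\operatorname{Im}\omega)^2/\tau .
\]
Thus $|\partial_x(\operatorname{Im}\omega)^3|\le3\tau/2$ wherever $\rho_\tau>0$. So $\rho_\tau^3$ is Lipschitz on $\R$, locally uniformly in $\tau$. Since $\mu_\tau$ is weakly continuous in $\tau$, the function $\rho$ is jointly continuous. The supports are locally bounded, so $\Phi$ is continuous.

Let $u=\operatorname{Re}G_\tau$. Since $G_\tau=G_0(\omega)$, \eqref{eq:half} gives $\partial_\tau G_\tau=-G_\tau\partial_xG_\tau$. Taking imaginary parts, and differentiating the definition of $\omega$, we find on $\{\rho>0\}$ that
\[
\partial_\tau\rho+\partial_x(u\rho)=0,\qquad\tau\,\partial_xu=1-\operatorname{Re}\partial_x\omega .
\]
Let $F(r)=(r-\varepsilon)_+^3$. Locally in $\tau$, the function $F(\rho)$ is supported in a compact subset of $\{\rho>0\}$. We may therefore differentiate under the integral and integrate by parts, to get $\frac d{d\tau}\int F(\rho)\,dx=-\int(\rho F'-F)\,\partial_xu\,dx$. Hence
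\[
\frac d{d\tau}\Big[\tau\int F(\rho)\,dx\Big]=\frac12\int(3F-\rho F')\,dx+\int(\rho F'-F)\Big(\operatorname{Re}\partial_x\omega-\frac12\Big)dx .
\]
Here $3F-\rho F'=-3\varepsilon(\rho-\varepsilon)_+^2$, while $\rho F'-F$ is nonnegative and tends to $2\rho^3$. Integrate over $[\tau_1,\tau_2]$ and let $\varepsilon\to0$. By Fatou's lemma and \eqref{eq:half},
\[
\tau_2\int\rho_{\tau_2}^3\,dx-\tau_1\int\rho_{\tau_1}^3\,dx\ \ge\ \int_{\tau_1}^{\tau_2}\!\!\int_{\{\rho>0\}}2\rho^3\Big(\operatorname{Re}\partial_x\omega-\frac12\Big)dx\,d\tau\ >\ 0 .
\]
So $a$ is strictly decreasing.

The Stam inequality says that $\sV$ is nondecreasing. In particular $\sV(\tau)\ge\sV(\varepsilon)\ge-\varepsilon$ for small $\varepsilon$, so $\sV\ge0$ and $a=\Phi\sV\ge0$. Strict monotonicity then gives $a>0$ and $\sV>0$. Finally, $\int x\psi_\tau\,d\mu_\tau=1$ and Cauchy--Schwarz give $\Phi\ge1/(1+\tau)$. That is, $\sV\le1$ and $a\le1/(1+\tau)$. \qed

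\subsection{Proof of Lemma~\ref{lem:chan}}

Knowing $z$ at level $v$ is equivalent to observing $\sqrt\gamma\,x+\Nor(0,1)$, where $x\sim\Nor(0,1)$ and $\gamma=1/v-1$. Write $\sigma_{\rm post}^2=\Var(x\mid y,z)$. By (P4), $\mse$ is continuous, and hence so is $J$. Also $di/d\gamma=(\mse-v)/2$, which by \eqref{eq:tweedie} means $i'=J/2$. The bound $i(v)\le Lv/2$ follows from \eqref{eq:kl}.

Suppose that $J(v)=0$. Then $\sigma^2_{\rm post}=v$ almost surely, and by \eqref{eq:var} the function $\log\ell(y\mid\cdot)$ is affine for almost every $y$. Thus $\E[e^{t\zeta(y,0)}\mid x=0]=1$ for all $t$. So $\zeta=0$ and the output does not depend on $x$, which is excluded.

By \eqref{eq:tweedie}, $1-b=\mse/v$ and $1/\sT=1/\mse-1/v$. The lower bound in \eqref{eq:var} gives $\sT\ge1/L$. By (P4),
\[
\frac d{d\gamma}(1-b)=\E\,\sigma^2_{\rm post}-\frac{\E\,\sigma^4_{\rm post}}v\ge0,\qquad
\frac d{d\gamma}\frac1\sT=\frac{\E\,\sigma^4_{\rm post}}{(\E\,\sigma^2_{\rm post})^2}-1\ge0 .
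\]
The first inequality uses $\sigma^2_{\rm post}\le v$. Since $\gamma$ decreases with $v$, both $b$ and $\sT$ are nondecreasing in $v$. \qed

\section{A calculus for entrywise and spectral operations}\label{app:diag}

\subsection{Diagrams}

Let $X$ be an $n\times n$ standard Gaussian matrix, independent of $\xi$. Replacing its ordered singular values by those of $\Sigma$ produces a matrix with the law of $M$, and we take $M$ to be this matrix. Let $f_\mu$ be the odd nondecreasing map that transports the semicircle law to $\mu$. By the quarter-circle law, for every odd polynomial $f$,
\begin{equation}\label{eq:Mpoly}
|M-f[X]|\to\|f_\mu-f\|_{L^2(\text{semicircle})},
\end{equation}
and the right side can be made arbitrarily small.

Regard the rows and columns as the $2n$ vertices of a complete bipartite graph. Each edge $e$ carries an independent standard Gaussian vector $(X_e,\xi_e)$.

A \emph{diagram} $\alpha$ is a finite simple graph with the following structure. Its vertices are colored ``row'' or ``column'', and every edge joins different colors. It has two distinct terminals, the source and the sink, and every vertex lies on a simple path between them. Each edge $f$ has a label $\lambda_f$, a polynomial in $(X,\xi)$ of mean zero. With $\#\alpha$ the number of vertices, define the $2n\times2n$ matrix
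\[
A^\alpha_{ij}=n^{-(\#\alpha-2)/2}\sum_\iota\prod_f\lambda_f(X_{\iota(f)},\xi_{\iota(f)}).
\]
The sum is over color-preserving injections $\iota$ that send the source to $i$ and the sink to $j$. The diagonal of $A^\alpha$ is zero. For a row-to-column diagram we identify $A^\alpha$ with its nonzero $n\times n$ block.

Two terms of such sums are orthogonal unless they use the same set of edges. For $i\ne j$ of the right colors, it follows that
\begin{equation}\label{eq:ip}
\E A^\alpha_{ij}A^\beta_{ij}\to(\alpha,\beta):=\sum_\pi\prod_f\E\big[\lambda^\alpha_f\lambda^\beta_{\pi(f)}\big],
\end{equation}
where $\pi$ ranges over the isomorphisms that preserve colors, source and sink. We extend $A^\alpha$ and $(\cdot,\cdot)$ linearly to finite combinations of diagrams.

Write $\alpha^\top$ for $\alpha$ with its terminals exchanged. Write $\alpha\beta$ for the series composition, which glues the sink of $\alpha$ to the source of $\beta$. Call a diagram \emph{prime} if no non-terminal vertex lies on all source--sink paths, and \emph{composite} otherwise. Cutting at such vertices factors each diagram uniquely into primes. Isomorphisms respect this factorization. So for primes $\alpha_m,\beta_m$,
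\begin{equation}\label{eq:fact}
(\alpha_1\cdots\alpha_k,\ \beta_1\cdots\beta_l)=\mathbf 1\{k=l\}\prod_m(\alpha_m,\beta_m).
\end{equation}
We use two facts that follow from the path condition. Deleting one terminal leaves a diagram connected. In a composite diagram the terminals are not adjacent, and deleting both leaves a connected graph.

Let $\mathsf x$ be the single row-to-column edge with label $X$, so that $A^{\mathsf x}=X$. Among finite combinations of row-to-column diagrams, let
\[
\mathcal D_{\rm G}=\operatorname{span}\{\mathsf x,\ \text{composite diagrams}\},\qquad
\mathcal D_{\rm N}=\{D\in\operatorname{span}\{\text{primes}\}:(D,\mathsf x)=0\}.
\]
A sequence $A$ is of \emph{Gaussian type} if for every $\varepsilon>0$ there is a $D\in\mathcal D_{\rm G}$, not depending on $n$, with $\limsup_n\PP(|A-A^D|>\varepsilon)\le\varepsilon$. \emph{Noise type} is defined in the same way with $\mathcal D_{\rm N}$.

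\subsection{Two product rules}

Both rules rest on one count. Take any simple graph with centered labels, in which some vertices are pinned to given indices and $m$ vertices are unpinned. If no unpinned vertex is isolated, the unnormalized sum over injections has $L^2$ norm $O(n^{m/2})$. This is because each edge set arises from boundedly many injections. By Gaussian hypercontractivity, the same bound holds in every $L^q$ with $q<\infty$.

To multiply two sums, split the product according to the set $\mathcal S$ of \emph{shared} vertices, those identified across the two graphs. On each shared edge, write the product of the two labels as its mean plus a centered polynomial. Choosing the mean deletes the edge. In each resulting term, let $\mathcal R$ be the set of unpinned vertices that have become isolated. Then
\begin{equation}\label{eq:closed}
\text{$\mathcal R\subseteq\mathcal S$, all edges meeting $\mathcal R$ are shared, and all neighbors of $\mathcal R$ lie in $\mathcal S$.}
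\end{equation}
Each vertex of $\mathcal R$ contributes a factor $n-O(1)$. So if the merged graph has $m$ unpinned vertices, the term is $O(n^{(m+\#\mathcal R)/2})$ before normalization.

For composite row-to-column diagrams $\beta_1,\dots,\beta_k$, let $[\beta_1,\dots,\beta_k]$ be their parallel composition, which identifies all sources and all sinks. For $k=0$, its matrix is the all-ones matrix.

\begin{lemma}[Entrywise products]\label{lem:par}
For composite row-to-column diagrams $\beta_0,\dots,\beta_k$, and in every $L^q$,
\[
A^{\beta_0}_eA^{[\beta_1,\dots,\beta_k]}_e=A^{[\beta_0,\dots,\beta_k]}_e+\sum_{l=1}^k(\beta_0,\beta_l)\,A_e^{[\beta_1,\dots,\beta_{l-1},\beta_{l+1},\dots,\beta_k]}+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Both terminals are shared and pinned. Let $\mathcal S'$ be the set of other shared vertices. After normalization, a term has order $n^{-\#(\mathcal S'\setminus\mathcal R)/2}$. So only the terms with $\mathcal S'=\mathcal R$ matter. By \eqref{eq:closed}, $\mathcal S'$ is then a union of connected components of each graph with its terminals deleted. Either $\mathcal S'$ is empty, or it identifies $\beta_0$ isomorphically with one $\beta_l$ and all their edges are deleted. These are the displayed terms.
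\end{proof}

\begin{lemma}[Matrix products]\label{lem:ser}
Let $\alpha,\beta_1,\dots,\beta_l$ be primes for which $\alpha\beta_1\cdots\beta_l$ is defined, and put $\beta=\beta_1\cdots\beta_l$. Then
\[
n^{-1/2}A^\alpha A^\beta=A^{\alpha\beta}+(\alpha^\top,\beta_1)\,A^{\beta_2\cdots\beta_l}+\Delta,\qquad\E|\Delta|^2=O(1/n).
\]
When $l=1$, the matrix $A^{\beta_2\cdots\beta_l}$ means $\sqrt n$ times the identity on the indices colored like the source of $\alpha$.
\end{lemma}

\begin{proof}
Let $\alpha$ run from $s$ to $k$, and $\beta$ from $k$ to $t$. In entry $(i,j)$, the vertices $s$ and $t$ are pinned, while $k$ is shared and unpinned.

Suppose first that $i\ne j$. The merged graph has $\#\alpha+\#\beta-\#\mathcal S-2$ unpinned vertices, and the normalization is $n^{-(\#\alpha+\#\beta-3)/2}$. So a term has order $n^{(1-\#(\mathcal S\setminus\mathcal R))/2}$. Follow a path in $\alpha$ from $k$ to $s$. Its first vertex outside $\mathcal R$ is shared, by \eqref{eq:closed}. Thus $\mathcal S\setminus\mathcal R$ is nonempty, and the term is $O(n^{-1/2})$ unless $\mathcal S\setminus\mathcal R$ consists of a single vertex $c$.

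If $c=k$, then $k$ is the only possible neighbor of $\mathcal R$ outside $\mathcal R$. No vertex of $\mathcal R$ can then lie on a simple path in $\alpha$ from $s$ to $k$. So $\mathcal R$ is empty, and the term is $A^{\alpha\beta}_{ij}$.

If $c\ne k$, then $k\in\mathcal R$, and every path in $\alpha$ from $k$ to $s$ passes through $c$. Since $\alpha$ is prime, $c=s$. As $\alpha-s$ is connected, $\mathcal R$ consists of all its vertices. In $\beta$, the vertex $c$ differs from $t$ and separates $k$ from $t$, and $\mathcal R$ is the component of $k$ in $\beta-c$. So the part of $\beta$ between $k$ and $c$ is identified isomorphically with $\alpha^\top$. It is therefore prime, and equals $\beta_1$. Summing over the identifications gives $(1+O(1/n))(\alpha^\top,\beta_1)A^{\beta_2\cdots\beta_l}_{ij}$.

Now suppose that $i=j$. Then $s=t$ is shared and pinned, and a term has order $n^{(2-\#(\mathcal S\setminus\mathcal R))/2}$. It is $O(1)$ unless $\mathcal S\setminus\mathcal R=\{s\}$. In that case $k\in\mathcal R$, and connectedness forces $\mathcal R$ to contain all of $\alpha-s$ and all of $\beta-t$. These terms sum to $\sqrt n\,(\alpha^\top,\beta)+O(n^{-1/2})$, and $(\alpha^\top,\beta)=0$ unless $l=1$.

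The error is thus $O(n^{-1/2})$ off the diagonal and $O(1)$ on it.
\end{proof}

Taking traces in Lemma~\ref{lem:ser} shows that
\begin{equation}\label{eq:conc}
\langle A^D,A^{D'}\rangle\to(D,D')\qquad\text{whenever $D$ is a combination of primes.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:entry}}

\paragraph{Polynomials.}
Lemma~\ref{lem:par} is the recursion for the Wick products of a Gaussian family with covariance $(\cdot,\cdot)$. By induction and H\"older's inequality, the Wick monomial in $A_e^{\beta_1},\dots,A_e^{\beta_k}$ equals $A_e^{[\beta_1,\dots,\beta_k]}+O(n^{-1/2})$ in every $L^q$. Multiplying by a nonconstant Hermite polynomial in $(X_e,\xi_e)$ adds an edge between the terminals, with that label.

Hence every nonconstant Wick monomial in $X_e$, $\xi_e$ and finitely many composite $A^\beta_e$ is a diagram, up to $O(n^{-1/2})$. By the count above with no pinned vertices, the average of a diagram over all entries is $O(1/n)$ in $L^2$. So all empirical moments of these variables converge to those of a Gaussian family, in which $X_e$, $\xi_e$ and the collection of the $A^\beta_e$ are independent. For $D_1,D_2\in\mathcal D_{\rm G}$, the empirical law of $(A_e^{D_1},A_e^{D_2},\xi_e)$ therefore converges, with all moments, to $\Nor(0,\Gamma_D)\otimes\Nor(0,I)$. Here $\Gamma_D$ is the Gram matrix of $D_1,D_2$.

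Consider a Wick monomial other than $1$, $X_e$ and the $A^\beta_e$. Its diagram is either a single edge with a label orthogonal to $X$, or a parallel composition of at least two pieces. In both cases it lies in $\mathcal D_{\rm N}$. For a polynomial $q(x,z,\xi)$, let $q_{\rm aff}$ be its projection on the span of $1,x,z$ under the limiting Gaussian law. We have shown that
\begin{equation}\label{eq:qnoise}
(q-q_{\rm aff})(A^{D_1},A^{D_2},\xi)\ \text{ is of noise type.}
\end{equation}

\paragraph{Approximation.}
Approximate $A,B$ by $A^{D_1},A^{D_2}$. As the approximation improves, $\Gamma_D\to\Gamma$. This proves the convergence in $\mathcal W_2$. The portmanteau theorem and uniform integrability give $|h(A,B,\xi)|^2\to\E h^2$.

Fix $\varepsilon>0$, and choose a smooth compactly supported $h_1$ with $\E(h-h_1)^2<\varepsilon^2$. For the same reasons, $|(h-h_1)(A,B,\xi)|<\varepsilon$ with probability tending to one. By Gaussian integration by parts, the projection of $h_1$ on the span of $1,x,z$ has squared norm
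\[
(\E h_1)^2+(\E\nabla_{x,z}h_1)^\top\Gamma\,(\E\nabla_{x,z}h_1).
\]
This is less than $\varepsilon^2$, because the projection of $h$ vanishes, and it is continuous in $\Gamma$.

Choose $D_1,D_2$ so accurate that this bound persists under $\Gamma_D$, and that $|h_1(A,B,\xi)-h_1(A^{D_1},A^{D_2},\xi)|\le\varepsilon$ with limiting probability at least $1-\varepsilon$. Then choose a polynomial $q$ within $\varepsilon$ of $h_1$ in $L^2(\Nor(0,\Gamma_D)\otimes\Nor(0,I))$. Its part $q_{\rm aff}$ has norm at most $2\varepsilon$. With limiting probability at least $1-\varepsilon$, the matrix $h(A,B,\xi)$ is then within $6\varepsilon$ of the matrix in \eqref{eq:qnoise}. As $\varepsilon$ is arbitrary, it is of noise type. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}

\paragraph{Finite combinations.}
First let $W=f[X]+N$ and $N=\sqrt\tau A^D$, where $f$ is an odd polynomial and $D\in\mathcal D_{\rm N}$ satisfies $(D,D)=1$.

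Attach $\mathsf x$ to the letter $1$ and $D$ to the letter $2$. A word $w$ and a starting color determine a series composition. In it, each letter is used as it is when going from a row to a column, and is transposed otherwise. Let $\mathcal B(\mathbf e_w)$ be the sum of the two resulting $2n\times2n$ matrices. Put $\mathcal B(\mathbf e_\emptyset)=\sqrt n\,I$, and extend $\mathcal B$ linearly to finite complex combinations $\mathbf u$ of words. By \eqref{eq:ip}, \eqref{eq:fact} and Lemma~\ref{lem:ser},
\begin{equation}\label{eq:fock}
\E|\mathcal B(\mathbf u)|^2\to2\|\mathbf u\|^2,\qquad
\big|n^{-1/2}\mathcal B(\mathbf e_c)\mathcal B(\mathbf u)-\mathcal B(S_c\mathbf u)\big|\to0\quad(c=1,2).
\end{equation}
Let
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}
=f\big(n^{-1/2}\mathcal B(\mathbf e_1)\big)+\sqrt{\tau/n}\ \mathcal B(\mathbf e_2),\qquad Q=f(S_1)+\sqrt\tau S_2 .
\]
Since $\|X\|/\sqrt n$ is bounded in probability, the relation for $c=1$ can be iterated. The relation for $c=2$ is needed only once. We obtain
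\begin{equation}\label{eq:inter}
|H\,\mathcal B(\mathbf u)-\mathcal B(Q\mathbf u)|\to0 .
\end{equation}
The same argument without the second summand, at $\mathbf u=\mathbf e_\emptyset$, shows that $f[X]$ is of Gaussian type. By \eqref{eq:Mpoly}, so is $M$.

We have no bound on $\|H\|$, so we pass to functions of $H$ through resolvents. Call a function $g$ \emph{good} if, whenever finite combinations $\mathbf u_m$ tend to $g(Q)\mathbf e_\emptyset$,
\[
\lim_m\limsup_n\PP\big(|\sqrt n\,g(H)-\mathcal B(\mathbf u_m)|>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0 .
\]
By \eqref{eq:fock}, it suffices to check this for one such sequence, and the good functions form a linear space closed under uniform limits.

For nonreal $z$, the resolvent bound and \eqref{eq:inter} give
\[
\big|\sqrt n\,(H-z)^{-1}-\mathcal B(\mathbf u)\big|\le\frac{\big|\mathcal B\big(\mathbf e_\emptyset-(Q-z)\mathbf u\big)\big|+o_{\PP}(1)}{|\operatorname{Im}z|}.
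\]
As $Q$ is bounded, $x\mapsto(x-z)^{-1}$ is good. These functions span a dense subspace of $C_0(\R)$, so all of $C_0(\R)$ is good. The identity is good, by \eqref{eq:inter}. Let $\chi$ be continuous and compactly supported, with $\chi(x)=x$ on the spectrum of $Q$. Then $|\sqrt n\,(H-\chi(H))|\to0$. If $g$ is Lipschitz with $g(0)=0$, then $g\circ\chi\in C_0(\R)$ and $|g(x)-g(\chi(x))|\le C|x-\chi(x)|$. So $g$ is good.

Let $\nu$ be the law of $Q$. Among the matrices $\mathcal B(\mathbf e_w)$, only $\mathcal B(\mathbf e_\emptyset)$ has nonzero trace. Taking traces thus gives $\hat\mu_W\to\nu$ weakly, and the estimate for $H-\chi(H)$ upgrades this to $\mathcal W_2$.

For odd $g$, the row-to-column block of $\sqrt n\,g(H)$ is $g[W]$. The same block of $\mathcal B(\mathbf e_w)$ comes from an element of $\mathcal D_{\rm G}$, for every word except $w=2$. By (P3), that word has coefficient $\sqrt\tau\,\df(g;\nu)$ in $g(Q)\mathbf e_\emptyset$. Hence $g[W]-\df(g;\nu)N$ is of Gaussian type. Since $\mathcal D_{\rm G}$ and $\mathcal D_{\rm N}$ are orthogonal, \eqref{eq:conc} gives $\langle N,g[W]\rangle\to\tau\,\df(g;\nu)$.

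\paragraph{Approximation.}
In general, approximate $M$ by $f[X]$, using \eqref{eq:Mpoly}. Approximate $N$ by $\sqrt\tau A^D$ with $D\in\mathcal D_{\rm N}$. By \eqref{eq:conc}, we may normalize $D$ so that $(D,D)=1$.

The map $W\mapsto\hat\mu_W$ is Lipschitz from $|\cdot|$ to $\mathcal W_2$, by the Hoffman--Wielandt inequality. The map $W\mapsto g[W]$ is Lipschitz for $|\cdot|$, because a Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm with the same constant. As $f\to f_\mu$ in $L^2$, the law $\nu$ tends to $\mu_\tau$ in $\mathcal W_2$. Finally, $\df(g;\cdot)$ is weakly continuous. All three conclusions therefore pass to the limit. \qed

\section{Proof of Lemma~\ref{lem:den}}\label{app:den}

The matrix $\sqrt\tau G$ is of noise type, being a single edge labeled by a coordinate of $\xi$. For a fixed odd $g\in C^1$ with bounded derivative, Lemma~\ref{lem:spec} and (P2) give
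\begin{equation}\label{eq:rie}
|M-g[W]|^2\to1-2\int(x-\tau\psi_\tau)\,g\,d\mu_\tau+\int g^2d\mu_\tau\ \ge\ 1-\int(x-\tau\psi_\tau)^2d\mu_\tau=\tau a(\tau).
\end{equation}
We show that the posterior mean lies in a class of such estimators over which this bound is uniform.

Since $\|M\|_{\rm F}$ is deterministic, $\E[M\mid W]=\tau\nabla\Theta(W)$, where
\[
\Theta(A)=\log\E\exp\big(\operatorname{tr}(A^\top M)/\tau\big).
\]
The function $\Theta$ is smooth, convex, and invariant under left and right orthogonal multiplication. Its gradient is therefore equivariant, and conjugation by sign matrices shows that the gradient at a diagonal matrix is diagonal. So $\E[M\mid W]$ is obtained from $W$ by replacing the singular values $s_k$ with numbers $t_k$.

The gradient of a convex function is monotone. Compare $\operatorname{diag}(s)$ with its images under a transposition and under a sign change. This gives $(t_k-t_l)(s_k-s_l)\ge0$ and $t_ks_k\ge0$. Also $|t_k|\le R\sqrt n$, and the $s_k$ are almost surely distinct and positive. Hence $\E[M\mid W]=g[W]$ for a random, odd, nondecreasing function $g$ with $|g|\le R$.

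Let $g_\varepsilon$ be the convolution of $g$ with a fixed smooth even probability density supported in $[-\varepsilon,\varepsilon]$. Then $|g-g_\varepsilon|(x)\le g(x+\varepsilon)-g(x-\varepsilon)\le2R$. By Fubini's theorem and the boundedness of $\rho_\tau$,
\[
|g[W]-g_\varepsilon[W]|^2\le4R^2\sup_x\hat\mu_W([x-\varepsilon,x+\varepsilon])\le C\varepsilon+o_{\PP}(1).
\]
For fixed $\varepsilon$, the possible functions $g_\varepsilon$ are uniformly bounded and uniformly Lipschitz. They form a totally bounded family on any compact interval containing the support of $\mu_\tau$ in its interior, and $\hat\mu_W$ gives vanishing mass to the complement of that interval. So the lower bound in \eqref{eq:rie} holds uniformly over this family, up to $o_{\PP}(1)$. Letting $\varepsilon\to0$ gives $|M-\E[M\mid W]|^2\ge\tau a(\tau)-o_{\PP}(1)$. The loss is nonnegative, so the first assertion follows.

By (P4), with $\gamma=1/s$, and Fatou's lemma,
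\[
\liminf_nn^{-2}I(M;W)\ge\frac12\int_\tau^\infty s\,a(s)\,\frac{ds}{s^2}=I_{\rm G}(\tau).\qquad\qed
\]

\end{document}
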